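\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.2cm, bottom=3.2cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{tikz}
\usepackage[margin=1cm]{caption}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\problem}{\textsc{MB Poset Positional Game}}
\newcommand{\WS}{\mathcal{F}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Hard Posets for Positional Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a poset positional game, a vertex can be claimed only after all the smaller ones. We ask which posets are hard to play on, when the poset is prescribed and only the winning sets may be chosen. For Maker-Breaker games with winning sets of unrestricted size, we answer in terms of one parameter: the number $\delta(P)$ of vertices that must be deleted from the poset $P$ so that at most one of the players ever has a choice. Every quantified CNF formula with at most $\delta(P)/15$ variables can be encoded on $P$ in polynomial time, while every game on $P$ can be decided in alternating polynomial time with $\delta(P)+1$ quantifier blocks. For fixed $k$, the games with $\delta(P)\leq k$ are complete for level $k+1$ of the polynomial hierarchy.

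We then prove that deciding the winner is \PSPACE-complete on two disjoint chains with winning sets of size~3, which answers a question of Bagan et al. This leads to a dichotomy for hereditary classes of posets. The problem is polynomial if the members of the class are chains up to a bounded number of vertices. Otherwise it is \PSPACE-complete, even with winning sets of size at most~4.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

\textbf{Positional games.} A \emph{Maker-Breaker game} is given by a finite set $X$ of vertices and a family $\WS\subseteq 2^X$ of \emph{winning sets}. Maker and Breaker take turns claiming vertices. Maker's goal is to own a whole winning set, and Breaker's goal is to prevent this. Schaefer~\cite{schaefer} proved that deciding the winner is \PSPACE-complete for winning sets of size at most~11, and another proof of hardness was given by Byskov~\cite{byskov}. The size was brought down to 6 by Rahman and Watson~\cite{rahman}, to 5 by Koepke~\cite{koepke}, and to 4 by Galliot~\cite{galliot}. For size at most 3, Galliot, Gravier and Sivignon~\cite{rank3} gave a polynomial-time algorithm.

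\textbf{Poset positional games.} With Connect-4 in mind, Bagan, Duch\^ene, Galliot, Gledel, Mikala\v{c}ki, Oijid, Parreau and Stojakovi\'c~\cite{bagan} equipped the board with a partial order, and allowed a vertex to be claimed only once everything below it has been claimed. They studied the complexity of these games in terms of height and width. In particular, they showed \PSPACE-completeness for a family of posets of width~2 with winning sets of size~3. For a fixed number of disjoint chains, which is the shape of a Connect-4 board, they gave a polynomial-time algorithm when the winning sets have size at most~2. They asked about the case of two chains, even with winning sets of size at most~3.

In the reductions of~\cite{bagan}, the poset is designed together with the winning sets. In a game such as Connect-4, however, the poset comes with the board. This suggests the following question, which to our knowledge has not been considered: \emph{given a poset, how hard can the games played on it be?} A chain only carries trivial games, and an antichain carries all Maker-Breaker games. Height and width do not describe what happens in between, since we will see that the whole polynomial hierarchy already appears at width~2. In the present paper, we identify a parameter that determines, up to a constant factor, how many quantifier alternations can be played on a given poset. We also classify all hereditary classes of posets, for which the case of two chains turns out to be the missing piece.

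\subsection{Framework}

A \emph{poset positional game} is a triple $\Ga=(X,\WS,P)$, where $P$ is a poset on $X$. A \emph{downset} is a set that contains, with each of its vertices, all the smaller ones. We write $P-Z$ for the poset induced on $X\setminus Z$. A vertex is \emph{available} after a downset $D$ if it is minimal in $P-D$. The players alternately claim a vertex that is available after the set of claimed vertices. We let them continue until the board is full, and Maker wins if she then owns a winning set. A sequence of distinct vertices is \emph{legal} if each of its prefixes is a downset. As in~\cite{bagan}, Maker always starts, and we consider the following problem.
\medskip

\noindent\problem\\
{\bf Input:} A poset positional game $\Ga=(X,\WS,P)$, with the winning sets listed explicitly.\\
{\bf Output:} The winner of $\Ga$ under optimal play.
\medskip

This problem is in \PSPACE, since the game lasts $|X|$ moves. When we restrict it to a class of posets, the input is promised to belong to that class.

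The \emph{ordinal sum} of posets $P_1,\ldots,P_n$ is obtained from their disjoint union by placing all of $P_i$ below all of $P_j$ whenever $i<j$. A \emph{tower} is an ordinal sum of antichains of size 1 or 2, which we call its \emph{single} and \emph{double levels}. On a tower, the only decisions are made when a player enters a double level, and the identity of that player is given by the parity of the number of vertices below the level. A poset is \emph{one-sided} if it is a tower in which this parity is the same for all double levels. These are exactly the posets on which at most one of the players can ever have two available moves (the converse implication follows from Lemma~\ref{lem:scan}). Our parameter is
\[
\delta(P)=\min\{|Z| \;:\; Z\subseteq X \text{ and } P-Z \text{ is one-sided}\}.
\]

\begin{remark}\label{rem:compute}
The number $\delta(P)$, and a set $Z$ attaining it, can be computed in polynomial time. Indeed, consider the acyclic digraph whose nodes are the pairs $(L,\varepsilon)$, where $L$ is an antichain of size 1 or 2 and $\varepsilon\in\mathbb{Z}/2\mathbb{Z}$, with $\varepsilon=0$ if $|L|=2$. Put an arc from $(L,\varepsilon)$ to the node $(L',\varepsilon+|L|)$, if it exists, whenever all of $L$ is below all of $L'$. The directed paths describe exactly the nonempty one-sided induced subposets, so it suffices to find a path that maximizes the sum of the $|L|$.
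\end{remark}

Our reductions start from quantified formulas $\psi=\mathsf{Q}_1x_1\ldots\mathsf{Q}_qx_q\,\varphi$ with $\varphi$ in conjunctive normal form (CNF). Deciding their truth is \PSPACE-complete, even with three literals per clause~\cite{stockmeyermeyer}. We view $\psi$ as a game in which the variables are set in order, the existential ones by Satisfier and the universal ones by Falsifier. Breaker will play the part of Satisfier.

\subsection{Exposition of the results}

Section~\ref{sec:far} contains our main result. For \emph{every} poset $P$, any quantified CNF formula with at most $\delta(P)/15$ variables can be encoded in polynomial time as a family of winning sets on $P$. Nothing else is assumed about $P$, but the winning sets may be large.

Section~\ref{sec:close} provides the converse: $\delta(P)+1$ quantifier blocks suffice to decide any game on $P$. The bound is attained, since the posets with $\delta(P)\leq k$ give a complete problem for level $k+1$ of the polynomial hierarchy.

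Section~\ref{sec:chains} turns to small winning sets. We prove \PSPACE-completeness for two disjoint chains and winning sets of size~3, which settles the question from~\cite{bagan} mentioned above.

In Section~\ref{sec:hereditary}, we combine this result with Ramsey's theorem and the hardness results of~\cite{bagan,galliot} to determine the complexity of \problem\ on every hereditary class of posets. Table~\ref{tab:results} gives an overview.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
posets & size of winning sets & complexity\\ \hline\hline
antichains & $\leq 3$ & \textsf{P}~\cite{rank3}\\
 & $4$ & \PSPACE-c~\cite{galliot}\\ \hline
towers & $3$ & \PSPACE-c~\cite{bagan}\\ \hline
two disjoint chains & $\leq 2$ & \textsf{P}~\cite{bagan}\\
 & $3$ & \PSPACE-c (Th.~\ref{thm:chains})\\ \hline
any sequence $(P_n)$ with $\delta(P_n)\geq n$, & any & \PSPACE-c (Cor.~\ref{cor:sequence})\\
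computable in time $n^{O(1)}$ & & \\ \hline
$\delta\leq k$, with $k$ fixed & $\leq 3$, or any & $\Sigma^p_{k+1}$-c or $\Pi^p_{k+1}$-c (Th.~\ref{thm:ph})\\ \hline
hereditary class, $|X|-h$ bounded & any & \textsf{P} (Th.~\ref{thm:dichotomy})\\
hereditary class, $|X|-h$ unbounded & $\leq 4$ & \PSPACE-c (Th.~\ref{thm:dichotomy})\\ \hline
\end{tabular}
\caption{Complexity of \problem\ on prescribed posets. Here $h$ denotes the height, i.e.~the size of a longest chain.}
\label{tab:results}
\end{table}

\section{Posets that are far from one-sided}\label{sec:far}

We are going to choose a legal sequence in $P$, and use the winning sets to make both players follow it. Breaker is kept in line by immediate threats. Maker is kept in line because each of her prescribed vertices belongs to all the later winning sets. Forced sequences of this kind are classical in reductions to Maker-Breaker games~\cite{schaefer,byskov}. As in the width~2 reduction of~\cite{bagan}, a variable is represented by two vertices that are available at the same time.

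The difficulty is that Maker may ignore such a pair, and use the moves she saves elsewhere. Requiring every later winning set to meet every earlier pair would take exponentially many sets. Instead, we follow each pair by a short sequence that makes the saved moves useless. We first show that such a sequence exists in every large enough poset.

\subsection{Absorbing a head start}

In \emph{head-start play} on a poset $Q$, Maker makes the first two moves, and then the players alternate, beginning with Breaker. A legal sequence $(b_1,k_1,\ldots,b_r,k_r)$ of $Q$, with $r\geq 1$, is called a \emph{window} if, in head-start play, Breaker can ensure that at least one of the following happens:
\begin{itemize}[noitemsep]
\item he claims some $k_i$;
\item the first $2r$ moves claim exactly the vertices of the sequence.
\end{itemize}

\begin{lemma}\label{lem:window}
Every poset $Q$ with at least 10 vertices has a window of length at most 10, which can be found in polynomial time.
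\end{lemma}

\begin{proof}
Consider a legal sequence $(b_1,k_1,\ldots,b_r,k_r)$ with vertex set $W$. Breaker will always play in $W$ as long as it has an unclaimed vertex, which is possible since $W$ is a downset. Suppose that Maker ends up with all the $k_i$ and some $b_i$. Then Breaker makes at most $r-1$ moves in $W$. His $r$-th move is move number $2r+1$, so $W$ is fully claimed after $2r$ moves. Therefore, the sequence is a window as soon as Breaker, playing in this way, can claim some $k_i$ or force Maker to claim some $b_i$.

We say that $s$ is a \emph{private successor} of $a$ if $a$ is the only vertex smaller than $s$. Maker's first two moves claim either two minimal vertices, or a minimal vertex and one of its private successors. Thus, each of the following conditions is sufficient.
\begin{itemize}
\item[(A)] All the minimal vertices of $Q$ are among the $b_i$, except possibly for one that has no private successor. In this case, one of Maker's first two moves claims some $b_i$.
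\item[(B)] Three of the $k_i$ form a downset. In this case, Breaker can claim one of them with his first move.
\end{itemize}

Let $a_1,\ldots,a_m$ be the minimal vertices of $Q$, numbered so that $a_1,\ldots,a_p$ have private successors $s_1,\ldots,s_p$ and the others have none. All the sequences below have length at most 10. When the length is odd, we append an arbitrary available vertex.
\begin{itemize}
\item Case 1: $m\geq 6$. The sequence $(a_1,\ldots,a_6)$ satisfies (B).
\item Case 2: $m\leq 5$ and $m-p\leq 3$. The sequence $(a_1,s_1,\ldots,a_p,s_p,a_{p+1},\ldots,a_m)$ satisfies (A), the only possible exception being $a_{p+2}$.
\item Case 3: $m=5$ and $p=1$. The sequence $(a_3,a_1,a_4,s_1,a_5,a_2)$ satisfies (B).
\end{itemize}
We are left with $p=0$ and $m\in\{4,5\}$.
\begin{itemize}
\item Case 4: there are three minimal vertices after which no nonminimal vertex is available. Up to renumbering, they are $a_1,a_2,a_4$. We take the sequence $(a_1,\ldots,a_m)$. Since $p=0$, Maker can only avoid the $b_i$ in her first two moves by claiming $a_2$ and $a_4$. Breaker then claims $a_1$. Maker now has to claim $a_3=b_2$ or, if $m=5$, $a_5=b_3$.
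\item Case 5: after any three minimal vertices, some nonminimal vertex is available. Let $s$ be such a vertex for $\{a_1,a_2,a_3\}$. Up to renumbering these three, we have $a_1<s$. Let $s'$ be such a vertex for $\{a_2,a_3,a_4\}$. It is not above $a_1$, so $s'\neq s$. The sequence $(a_1,a_2,a_3,s,a_4,s')$, followed by $a_5$ if $m=5$, satisfies (A).\qedhere
\end{itemize}
\end{proof}

\subsection{Scheduling the choices}

A \emph{schedule} for a sequence of quantifiers $\mathsf{Q}_1,\ldots,\mathsf{Q}_q$ is a legal sequence of $P$ made of $q$ consecutive \emph{stages}. Its vertices are indexed from 1, so that odd indices correspond to Maker's turns. Stage $j$ consists of the following parts, in this order:
\begin{enumerate}[noitemsep]
\item an arbitrary, possibly empty, sequence called the \emph{lead-in};
\item a \emph{pair} of vertices $v_j,\overline{v_j}$, both available at the end of the lead-in, where the index of $v_j$ is odd if $\mathsf{Q}_j=\forall$ and even if $\mathsf{Q}_j=\exists$;
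\item one more vertex if $\mathsf{Q}_j=\forall$;
\item a window of the poset induced on the vertices that have not appeared so far.
\end{enumerate}
Note that every window starts at an even index and ends at an odd index. The next lemma will provide the lead-ins.

\begin{lemma}\label{lem:scan}
Given a poset $Q$ and a parity $\varepsilon$, one can find in polynomial time a set $S$ that induces a one-sided poset, lies entirely below all the other vertices of $Q$, and satisfies one of the following:
\begin{itemize}[noitemsep]
\item $S$ contains all the vertices of $Q$;
\item at least two vertices are available after some downset $D\supseteq S$ such that $|D\setminus S|\leq 1$ and $|D|$ has parity $\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $S=\varnothing$. While some vertex lies outside $S$, let $M$ be the set of vertices available after $S$, and apply the first relevant rule.
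\begin{itemize}
\item If $|M|=1$, then its vertex is below all the other remaining ones. Add it to $S$.
\item If $|S|$ has parity $\varepsilon$, then stop with $D=S$.
\item If two vertices are available after $S\cup\{u\}$ for some $u\in M$, then stop with $D=S\cup\{u\}$.
\item Otherwise, $M$ has exactly two vertices, and after claiming either of them only the other is available. Hence both are below all the other remaining vertices. Add them to $S$.
\end{itemize}
The set $S$ induces a tower, and double levels are only added when $|S|$ does not have parity $\varepsilon$. Therefore, this tower is one-sided.
\end{proof}

\begin{lemma}\label{lem:schedule}
If $\delta(P)\geq 15q$, then a schedule for any given sequence of $q$ quantifiers can be found in polynomial time.
\end{lemma}

\begin{proof}
We build the stages one at a time. For stage $j$, we apply Lemma~\ref{lem:scan} to the remaining poset, where $\varepsilon$ is the parity required of the length of the lead-in. Let $S_j$ be the resulting set. If it contains all the remaining vertices, we declare failure. Otherwise, the lead-in is the downset $D$ in any legal order, and the pair consists of two vertices available after it. If at most 10 vertices remain after the pair, we also declare failure. Otherwise, we complete the stage using Lemma~\ref{lem:window}.

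Suppose that we fail at stage $j\leq q$. Each completed stage $i$ has at most $1+2+1+10=14$ vertices outside $S_i$. Moreover, at most $1+2+10=13$ vertices belong neither to a completed stage nor to $S_j$. Thus, by deleting at most $14j-1$ vertices from $P$, we obtain the ordinal sum of $S_1,\ldots,S_j$, which is a tower.

We now go through $S_1,\ldots,S_j$ in order. If $S_i$ has double levels, and they have an odd number of vertices below them in the current tower, then we delete one vertex from the lowest level of $S_i$. At the end, every double level has an even number of vertices below it. We get $\delta(P)\leq 15j-1<15q$, a contradiction.
\end{proof}

\subsection{Encoding a formula}

\begin{theorem}\label{thm:universal}
There is a polynomial-time algorithm that, given a poset $P$ on a set $X$ and a quantified CNF formula $\psi$ with at most $\delta(P)/15$ variables, computes a family $\WS\subseteq 2^X$ such that Breaker wins $(X,\WS,P)$ if and only if $\psi$ is true.
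\end{theorem}

\begin{proof}
Let $\psi=\mathsf{Q}_1x_1\ldots\mathsf{Q}_qx_q\,\varphi$, and take a schedule for its quantifiers from Lemma~\ref{lem:schedule}. We identify the literals $x_j$ and $\neg x_j$ with the vertices $v_j$ and $\overline{v_j}$. A vertex of the schedule that is not in a pair is called a \emph{key} if its index is odd, and a \emph{reply} if its index is even. In a window, the $k_i$ are keys and the $b_i$ are replies. Let $K$ be the set of all keys, and let $K(y)$ be the set of keys that come before a vertex $y$. We build $\WS$ as follows:
\begin{itemize}
\item To each pair, we attach the winning set $K(v_j)\cup\{v_j,\overline{v_j}\}$.
\item To each reply $b$, we attach the two winning sets $K(b)\cup\{b,v_j\}$ and $K(b)\cup\{b,\overline{v_j}\}$, where $v_j,\overline{v_j}$ is the last pair before $b$. If there is no pair before $b$, we attach the set $K(b)\cup\{b\}$ instead.
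\item For each clause $C$ of $\varphi$, seen as a set of literals, we add the winning set $K\cup C$.
\end{itemize}
We say that a position is \emph{regular} if the claimed vertices form a prefix of the schedule that does not split a pair.
\medskip

Suppose first that Falsifier has a winning strategy. Maker goes from one regular position to another, so that she owns all the keys of the prefix and one vertex from each of its pairs. She regards her literals as false. There are four cases, depending on what comes next in the schedule.
\begin{itemize}
\item A key. Maker claims it.
\item A reply. Breaker must claim it, since otherwise Maker does and fills a set attached to it.
\item A universal pair. Maker claims the literal that Falsifier's strategy makes false. Breaker must claim the other one, because of the set attached to the pair.
\item An existential pair $v_j,\overline{v_j}$. If Breaker claims one of its vertices, Maker claims the other. Suppose that he claims some other vertex $y$. Then Maker claims $v_j$, which forces Breaker to claim $\overline{v_j}$. Let $b$ be the reply that follows the pair. If $y\neq b$, then $b$ is available, and Maker wins by claiming it. If $y=b$, then the position is regular again.
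\end{itemize}
If the end of the schedule is reached, Maker owns $K$ and all the false literals of a valuation obtained from Falsifier's strategy. Hence she owns $K\cup C$ for some clause $C$.
\medskip

Conversely, suppose that Satisfier has a winning strategy. We say that a regular position is \emph{safe} if the following two conditions hold. First, Breaker owns a vertex in every set attached to a pair or a reply of the prefix. Second, the variables of the prefix have been given values in accordance with Satisfier's strategy, and Breaker owns their true literals. The initial position is safe, and Breaker has won if he reaches a safe position at the end of the schedule. We will also use the following observation.
\begin{itemize}
\item[$(*)$] If Breaker owns a key $k$, and a vertex in every set attached to a pair or a reply that comes before $k$, then he has won. Indeed, all the other winning sets contain $k$.
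\end{itemize}
We show that, from a safe position, Breaker can win or reach a later safe position. Again, we look at what comes next in the schedule.
\begin{itemize}
\item A reply. Breaker claims it.
\item A key. If Maker claims it, the position is safe. Otherwise, Breaker claims it and wins by $(*)$.
\item An existential pair. Breaker claims the literal that Satisfier's strategy makes true. If Maker claims the other one, the position is safe. Otherwise, Breaker claims the other one too, and Maker makes a second move. We then say that she has \emph{skipped} the pair.
\item A universal pair $v_j,\overline{v_j}$, followed by a key $k$. If Maker claims a vertex of the pair, then Breaker claims the other one and regards it as true, so the position is safe. Suppose that she claims some other vertex $y$. Breaker claims $v_j$ and regards $x_j$ as true.

If Maker answers with $\overline{v_j}$, then either $y=k$ and the position is safe, or Breaker claims $k$ and wins by $(*)$. If she does not, then Breaker claims $\overline{v_j}$, and Maker makes a third move. If $k$ is still unclaimed, Breaker claims it and wins by $(*)$. Otherwise, $k$ is one of Maker's three vertices, and we say that she has \emph{skipped} the pair.
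\end{itemize}
It remains to deal with a skipped pair. In both cases, it is Breaker's turn, and the claimed vertices are those that come before the window of the current stage, together with two more vertices owned by Maker. These two vertices form a downset of the poset for which the window was chosen. In other words, we are in head-start play on that poset, right after Maker's first two moves. Moreover, Breaker owns both vertices of the pair, so he already has a vertex in every set attached to a reply of the window. He now applies the strategy from the definition of a window. If he claims one of its keys, he wins by $(*)$. Otherwise, the game reaches the regular position at the end of the window, which is safe.
\end{proof}

\begin{corollary}\label{cor:sequence}
Let $(P_n)_{n\geq 1}$ be any sequence of posets such that $\delta(P_n)\geq n$ and $P_n$ can be computed in time polynomial in $n$. Then \problem\ is \PSPACE-complete when restricted to these posets.
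\end{corollary}

\begin{proof}
Given a formula with $q$ variables, apply Theorem~\ref{thm:universal} to $P_{15q}$.
\end{proof}

Lower bounds on $\delta$ are usually immediate, because a vertex of a tower is incomparable with at most one other vertex. For example, consider the poset on $\{y_1,\ldots,y_{3n}\}$ in which $y_i<y_j$ if and only if $j\geq i+2$. One has to delete a vertex among any three consecutive ones, so $\delta\geq n$ and Corollary~\ref{cor:sequence} applies.

\begin{remark}
If $\delta(P)>15q$, then we can begin the schedule with an arbitrary minimal vertex $y$, and run the procedure of Lemma~\ref{lem:schedule} on $P-y$. Every winning set then contains $y$. In the Maker-Maker convention, where the first player to fill a winning set wins, the first player can only win by starting with $y$, after which her opponent can only block. Hence she has a winning strategy if and only if $\psi$ is false, and Corollary~\ref{cor:sequence} also holds for deciding a first player win in that convention.
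\end{remark}

\section{Posets that are close to one-sided}\label{sec:close}

A small value of $\delta$ does not mean that the players seldom have a choice. On a chain with an additional isolated vertex, both of them have two options at every turn until that vertex is claimed or the chain runs out. However, their decisions can be grouped into few quantifier blocks.

\begin{theorem}\label{thm:upper}
There is a polynomial-time predicate $R$ with the following property. For every game $\Ga=(X,\WS,P)$, with $d=\delta(P)$, Breaker wins $\Ga$ if and only if
\[
\mathsf{Q}_0w_0\;\mathsf{Q}_1w_1\ldots\mathsf{Q}_dw_d\quad R(\Ga,w_0,\ldots,w_d),
\]
where the $w_i$ range over strings of length polynomial in $|X|$, and the quantifiers alternate and can be computed from $P$ in polynomial time.
\end{theorem}

\begin{proof}
Let $Z$ be the set of size $d$ computed in Remark~\ref{rem:compute}. Let $\varepsilon$ be the parity of the number of vertices below the double levels of $P-Z$, chosen arbitrarily if there are none. For $0\leq i\leq d$, \emph{phase $i$} is the part of the game during which exactly $i$ vertices of $Z$ have been claimed.

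Suppose that two vertices outside $Z$ are available during phase $i$. They are incomparable, so they form a double level of $P-Z$, and the claimed vertices outside $Z$ are exactly those below this level. The total number of claimed vertices thus has the parity of $\varepsilon+i$. We call the player who moves at this parity the \emph{leader} of phase $i$, and the other player the \emph{follower}. The leader changes from one phase to the next, and the follower never has more than one available vertex outside $Z$.

Consider a position at the start of phase $i$. A \emph{plan} is a legal continuation up to the end of the phase, in which the follower claims a vertex of $Z$ only if no vertex outside $Z$ is available. It ends with its first vertex of $Z$ if $i<d$, and at the end of the game if $i=d$. The \emph{exits} of a plan are its final position, and the positions obtained by following it up to some turn of the follower, who then claims an available vertex of $Z$.

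We claim that the leader wins from the start of the phase if and only if there is a plan all of whose exits are winning for the leader. Given such a plan, the leader follows it. The follower can only depart from it by claiming a vertex of $Z$, so the phase ends at an exit. Conversely, let a winning strategy of the leader play against a follower who avoids $Z$ whenever possible. This produces a plan, each exit of which can be reached under that strategy.

Therefore, $\Ga$ has the same winner as the following game with $d+1$ moves. The leader of phase 0 announces a plan. Then, for $i=1,\ldots,d$, the leader of phase $i$ selects an exit of the previous plan and announces a plan starting from it. The last plan completes a play of $\Ga$, which determines the winner. The string $w_i$ encodes move $i$, and $\mathsf{Q}_i=\exists$ if and only if Breaker leads phase $i$. The predicate $R$ holds if Maker is the first to give an invalid move, or if all moves are valid and Breaker wins the resulting play.
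\end{proof}

In particular, the growth condition in Corollary~\ref{cor:sequence} is hard to weaken. If the problem were \PSPACE-hard on some class of posets with $\delta(P)\leq|X|^{o(1)}$, then every problem in \PSPACE\ could be solved in alternating polynomial time with only $n^{o(1)}$ alternations on inputs of size $n$. For bounded $\delta$, we obtain the exact complexity.

\begin{theorem}\label{thm:ph}
Let $k\geq 0$ be fixed. On posets with $\delta(P)\leq k$, deciding whether Breaker wins is $\Sigma^p_{k+1}$-complete if $k$ is even, and $\Pi^p_{k+1}$-complete if $k$ is odd. Hardness holds even for towers with winning sets of size at most~3.
\end{theorem}

\begin{proof}
In both cases, the class in the statement is the one defined by $k+1$ alternating quantifier blocks, the last of which is existential.

For membership, we use the proof of Theorem~\ref{thm:upper}. If $d=k$ and Breaker leads the last phase, then the expression has the required form. An expression with at most $k$ blocks can always be padded with dummy blocks, which settles the case $d<k$. It remains to remove the last block when Maker leads the last phase. At the start of that phase, the unclaimed vertices form a tower. Maker gets the vertex of her choice in each of its double levels, and the owner of each single level is determined. So she wins if and only if some winning set contains no vertex already claimed by Breaker, no single level destined for Breaker, and no entire double level. This can be tested in polynomial time, for each of the $O(|X|^2)$ exits of the previous plan (or for the initial position if $d=0$).

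For hardness, we reduce from quantified 3-CNF formulas with $k+1$ alternating blocks, the last one being existential. Their truth is complete for the class in question~\cite{stockmeyer,wrathall}. We adapt the width~2 construction of~\cite{bagan}:
\begin{itemize}[noitemsep]
\item For each variable $x$, in order, we add a double level $\{x,\neg x\}$.
\item We insert a single level between any two consecutive blocks, and one at the bottom if the first block is existential.
\item The winning sets are the clauses.
\end{itemize}
Breaker moves first in the levels of the existential variables, and Maker in those of the universal ones. Each player gets one literal of each variable. Regarding Breaker's literals as true, we see that he wins if and only if the formula is true. Deleting the $k$ single levels between the blocks leaves a one-sided poset.
\end{proof}

\section{Posets made of two disjoint chains}\label{sec:chains}

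Corollary~\ref{cor:sequence} already shows that the problem is \PSPACE-complete on two disjoint chains. In this section, we use a different construction to bring the size of the winning sets down to~3.

\subsection{Parity tools}

Let $P$ consist of two disjoint chains $A$ and $B$ of even lengths, with no relations between them. We number each chain from the bottom, starting from 1, and color a vertex \emph{white} if its number is odd and \emph{black} otherwise. This agrees with the coloring of~\cite{bagan}. During the game, a vertex is \emph{buried} if the vertex just below it exists and is unclaimed. Items (a) and (c) below are essentially in~\cite{bagan}, and the strategy in (c) is the follow-up strategy from Connect-4~\cite{allis}.

\begin{lemma}\label{lem:parity}
The following statements hold in any position, whoever is to move.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Maker can ensure that she claims any given buried white vertex.
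\item Given two buried vertices of different colors on different chains, Maker can ensure that she claims one of them while the other is still buried.
\item Breaker can ensure that he claims all the buried black vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), let $x$ and $y$ be the vertices just below the two given ones, and let $Y$ be the set of vertices smaller than $x$ or smaller than $y$. This is a downset of odd size. As long as $x$ and $y$ are unclaimed, it contains all the claimed vertices, whose number is even on Maker's turn. So Maker can keep playing in $Y$ until Breaker claims $x$ or $y$, and then she claims the vertex just above. For (a), we argue in the same way with a single vertex $x$, where $Y$ consists of the vertices smaller than $x$ and of the whole other chain.

For (c), note that on Breaker's turn exactly one chain has an odd number of claimed vertices. Its next vertex is black, and Breaker claims it. From his first move on, Maker can only claim white vertices. Before that, she makes at most one move, which cannot claim a buried vertex.
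\end{proof}

\subsection{The gadget}

A \emph{gadget of order $k\geq 1$} consists of consecutive vertices $a_1<\dots<a_6$ of $A$ and consecutive vertices $b_1<\dots<b_{2k+4}$ of $B$. We set
\[
u=a_5,\qquad r=a_6,\qquad c_i=b_{2i+1}\ \ (1\leq i\leq k),\qquad \overline{u}=b_{2k+3},\qquad t=b_{2k+4}.
\]
Gadgets are stacked on top of each other, starting from the bottom of both chains. Thus $u$ and $\overline{u}$ are white, while $r$ and $t$ are black. For a given gadget, let $s$ denote the vertex $t$ of the previous gadget, or $s=b_1$ for the first one. The gadget has two winning sets,
\[
\{s,u,\overline{u}\}\qquad\text{and}\qquad\{s,r,t\}.
\]
See Figure~\ref{fig:gadget}. We write $(\alpha,\beta)$ for a position in which the claimed vertices are those of the previous gadgets together with $a_1,\ldots,a_\alpha$ and $b_1,\ldots,b_\beta$. The \emph{start} of the gadget is $(0,0)$ and its \emph{end} is $(6,2k+4)$. Maker is to move in both.

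\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=1.35cm,
 w/.style={circle,draw,thick,inner sep=0pt,minimum size=19pt,fill=white},
 g/.style={circle,draw,thick,inner sep=0pt,minimum size=19pt,fill=black!30}]
\node[w] (b1) at (1,0) {$b_1$};
\node[g] (b2) at (2,0) {$b_2$};
\node[w] (b3) at (3,0) {$c_1$};
\node[g] (b4) at (4,0) {$b_4$};
\node[w] (b5) at (5,0) {$c_2$};
\node[g] (b6) at (6,0) {$b_6$};
\node[w] (b7) at (7,0) {$c_3$};
\node[g] (b8) at (8,0) {$b_8$};
\node[w] (b9) at (9,0) {$\overline{u}$};
\node[g] (b10) at (10,0) {$t$};
\node[w] (a1) at (5,1.4) {$a_1$};
\node[g] (a2) at (6,1.4) {$a_2$};
\node[w] (a3) at (7,1.4) {$a_3$};
\node[g] (a4) at (8,1.4) {$a_4$};
\node[w] (a5) at (9,1.4) {$u$};
\node[g] (a6) at (10,1.4) {$r$};
\foreach \i/\j in {1/2,2/3,3/4,4/5,5/6,6/7,7/8,8/9,9/10} {\draw[->] (b\i)--(b\j);}
\foreach \i/\j in {1/2,2/3,3/4,4/5,5/6} {\draw[->] (a\i)--(a\j);}
\draw[red,rounded corners=12pt] (8.64,-0.5) rectangle (9.36,1.9);
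\draw[red,rounded corners=12pt] (9.64,-0.5) rectangle (10.36,1.9);
\node at (0.3,0) {$B$};
\node at (4.3,1.4) {$A$};
\end{tikzpicture}
\caption{A gadget of order 3. Each red pair forms a winning set together with $s$.}
\label{fig:gadget}
\end{figure}

The idea is that Maker climbs $B$, and Breaker has to spend four moves on $A$ to be ready for the threats at the top. This leaves him time for all the $c_i$ but one. Maker, for her part, cannot afford to lose $t$, on which the rest of her attack depends.

\begin{lemma}\label{lem:maker}
Consider the start of a gadget, and assume that Maker owns $s$ or that the gadget is the first one. Then Maker can ensure one of the following:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item she wins the game;
\item the gadget is the last one, and she claims $t$;
\item the end of the gadget is reached, and she has claimed, in this order: some $c_i$, a vertex of $\{u,\overline{u}\}$ that she chooses freely at that time, and $t$.
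\end{enumerate}
\end{lemma}

\begin{proof}
As long as $b_{2k+2}$ is unclaimed, Maker plays on $B$, unless $a_4$ has been claimed. Her first move is $b_1$, so she owns $s$ in all cases. If $a_4$ is claimed before $b_{2k+2}$, then she immediately claims $u$. Since $\overline{u}$ is buried, she fills $\{s,u,\overline{u}\}$ by Lemma~\ref{lem:parity}(a). So assume that $b_{2k+2}$ is claimed before $a_4$, and consider Maker's first turn after that move. There are three cases.
\begin{itemize}
\item Case 1: $a_4$ and $\overline{u}$ are both unclaimed. Maker claims $\overline{u}$. Since $u$ is buried, she wins by Lemma~\ref{lem:parity}(a).

\item Case 2: Breaker has just claimed $\overline{u}$. Maker claims $t$, which gives (ii) if the gadget is the last one. Otherwise, let $\{t,u^+,\overline{u}^+\}$ be the first winning set of the next gadget. The black vertex $r\in A$ and the white vertex $\overline{u}^+\in B$ are buried, so Lemma~\ref{lem:parity}(b) applies to them. If Maker gets $r$, she fills $\{s,r,t\}$. If she gets $\overline{u}^+$ while $r$ is buried, then $u^+$ is buried too, and she fills $\{t,u^+,\overline{u}^+\}$ by Lemma~\ref{lem:parity}(a).

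\item Case 3: Breaker has just claimed $a_4$. The position is $(4,2k+2)$. Maker has made $k+3$ moves in the gadget, all among $b_1,\ldots,b_{2k+2}$. Only $k+2$ of these vertices are not of the form $c_i$, so she owns some $c_i$. She now claims either $u$ or $\overline{u}$, and Breaker must claim the other. She then claims $t$, and Breaker must claim $r$. This gives (iii).\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:breaker}
Consider the start of a gadget of order $k$, and let $1\leq i\leq k$. Then Breaker can ensure one of the following:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item he claims $u$, as well as the vertex $t$ of this gadget and of every later gadget;
\item the end of the gadget is reached, and he owns every $c_j$ with $j\neq i$, one vertex of $\{u,\overline{u}\}$, and one vertex of $\{r,t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Breaker answers according to the following table.
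\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c|c|l}
position & Maker & Breaker & new position\\ \hline\hline
$(0,0)$ & $a_1$ or $b_1$ & the other & $(1,1)$\\
$(1,2j-1)$, \ $1\leq j\leq i$ & $a_2$ & $a_3$ & $(3,2j-1)$\\
$(1,2j-1)$, \ $1\leq j<i$ & $b_{2j}$ & $c_j$ & $(1,2j+1)$\\
$(1,2i-1)$ & $b_{2i}$ & $a_2$ & $(2,2i)$\\
$(2,2i)$ & $a_3$ or $c_i$ & the other & $(3,2i+1)$\\
$(3,2j-1)$, \ $1\leq j\leq k$ & $b_{2j}$ & $c_j$ & $(3,2j+1)$\\
$(3,2k+1)$ & $b_{2k+2}$ & $a_4$ & $(4,2k+2)$\\
$(4,2k+2)$ & $u$ or $\overline{u}$ & the other & $(5,2k+3)$\\
$(5,2k+3)$ & $r$ or $t$ & the other & $(6,2k+4)$\\ \hline
$(3,2j-1)$, \ $1\leq j\leq k+1$ & $a_4$ & $u$ & $(5,2j-1)$
\end{tabular}
\end{center}
For each position in the first column, both of Maker's possible moves are covered. If the last row is never used, then the end of the gadget is reached and (ii) holds. If it is used, then Breaker owns $u$, and $\overline{u}$ is unclaimed. The vertex $t$ of this gadget, and that of every later gadget, is then black and buried. We obtain (i) from Lemma~\ref{lem:parity}(c).
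\end{proof}

\subsection{Winning sets of size 3}

\begin{theorem}\label{thm:chains}
For every fixed $w\geq 2$, \problem\ is \PSPACE-complete when the poset consists of $w$ disjoint chains of the same length and all the winning sets have size~3.
\end{theorem}

\begin{proof}
We first take $w=2$. Let $\psi=\exists x_1\forall y_1\ldots\exists x_n\forall y_n\,\varphi$, where $\varphi$ has $m$ clauses of three literals each. We stack $n+m+1$ gadgets, each with its two winning sets:
\begin{itemize}
\item For $j=1,\ldots,n$, we add a \emph{variable gadget} of order 2. Its vertices $c_1$, $c_2$, $u$, $\overline{u}$ are also denoted by $v(x_j)$, $v(\neg x_j)$, $v(y_j)$, $v(\neg y_j)$ respectively.
\item For each clause, we then add a \emph{clause gadget} of order 3.
\item We finish with a gadget of order 1, whose vertex $t$ is denoted by $z$.
\end{itemize}
For each clause $\ell_1\vee\ell_2\vee\ell_3$ and each $1\leq i\leq 3$, we also add the winning set $\{v(\ell_i),c_i,z\}$, where $c_i$ is taken in the gadget of that clause. Finally, we add an even number of vertices on top of $A$, so that both chains have the same length.

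Suppose first that Falsifier has a winning strategy. Maker applies Lemma~\ref{lem:maker} to each gadget in turn, and we may assume that she does not win on the way. In the $j$-th variable gadget, she gets $v(x_j)$ or $v(\neg x_j)$. She selects one that she owns, and regards that literal as false. She then claims the vertex of whichever of $y_j$ and $\neg y_j$ is made false by Falsifier's strategy. After the variable gadgets, some clause $\ell_1\vee\ell_2\vee\ell_3$ is false, so she owns $v(\ell_1)$, $v(\ell_2)$ and $v(\ell_3)$. She gets some $c_i$ in the gadget of this clause, and she gets $z$ in the last gadget. Thus she fills $\{v(\ell_i),c_i,z\}$.

Conversely, suppose that Satisfier has a winning strategy. Breaker applies Lemma~\ref{lem:breaker} to each gadget in turn. In the $j$-th variable gadget, he sets $x_j$ according to Satisfier's strategy, and chooses $i$ so that $c_i$ represents the false literal. He then regards as true the literal of $y_j$ whose vertex he gets. In the gadget of a clause $\ell_1\vee\ell_2\vee\ell_3$, he chooses $i$ so that $\ell_i$ is true. In the last gadget, he takes $i=1$.

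If outcome (ii) always occurs, then Breaker owns a vertex in both winning sets of every gadget. For each clause, he also owns $v(\ell_i)$ for the chosen $i$, and $c_j$ for both $j\neq i$. Hence he wins. Now suppose that outcome (i) occurs in some gadget. He already owns a vertex in each winning set of the earlier gadgets, and he gets $u$ and $t$ in the current one. Every other winning set contains the vertex $t$ of the current gadget or of a later one, so he wins again.

For $w>2$, we add $w-2$ chains of the same even length, which meet no winning set. By~\cite[Lemma~2]{bagan}, adding a disjoint component with an even number of vertices and no winning set does not change the winner.
\end{proof}

\section{Hereditary classes of posets}\label{sec:hereditary}

A class of posets is \emph{hereditary} if it is closed under isomorphism and under deleting vertices. Let $\gamma(P)$ be the number of vertices of $P$ minus its height, which is the number of vertices one must delete to obtain a chain. The next lemma is the poset form of a known Ramsey-type fact: a graph with a large matching contains a large clique, a large induced biclique or a large induced matching (see~\cite{lozin,choi}). We include the short proof.

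\begin{lemma}\label{lem:ramsey}
For every $N$, any poset $P$ with $\gamma(P)$ large enough contains one of the following as an induced subposet: an antichain of size $N$, two disjoint chains of length $N$, or a tower made of $N$ double levels.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint pairs $(u_i,v_i)$ of incomparable vertices. The remaining vertices form a chain, so there are at least $\gamma(P)/2$ pairs. By Ramsey's theorem, we can keep $2N$ of them so that the relations between $(u_i,v_i)$ and $(u_j,v_j)$ are the same for all $i<j$. If the $u_i$ or the $v_i$ form an antichain, we are done. Otherwise both form chains, and up to reversing the numbering we have $u_1<\dots<u_{2N}$.

If $u_i$ and $v_j$ are incomparable for $i<j$, then $\{u_1,\ldots,u_N\}$ and $\{v_{N+1},\ldots,v_{2N}\}$ induce two disjoint chains. The same argument applies if $v_i$ and $u_j$ are incomparable for $i<j$. In the remaining case, let $i<j$. We have $u_i<v_j$, since otherwise $v_j<u_i<u_j$. We have $v_i<u_j$, since otherwise $u_i<u_j<v_i$. Finally, we have $v_i<v_j$, since otherwise $v_j<v_i<u_j$. So the pairs are the levels of a tower.
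\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\Cl$ be a hereditary class of posets.
\begin{itemize}[noitemsep]
\item If $\gamma$ is bounded on $\Cl$, then \problem\ can be solved in polynomial time on $\Cl$.
\item Otherwise, it is \PSPACE-complete on $\Cl$, even for winning sets of size at most~4. If moreover $\Cl$ has bounded width, then this holds for winning sets of size at most~3.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\gamma(P)\leq k$, and fix a longest chain. A play is determined by the times at which the vertices outside this chain are claimed. Hence there are at most $|X|^k$ plays, and the whole game tree can be explored in polynomial time.

Now suppose that $\gamma$ is unbounded on $\Cl$. One of the three structures from Lemma~\ref{lem:ramsey} occurs for infinitely many $N$. Since $\Cl$ is hereditary, we are in one of the following cases.
\begin{itemize}
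\item $\Cl$ contains all antichains. The games on antichains are the standard Maker-Breaker games, which are \PSPACE-complete for winning sets of size 4~\cite[Theorem~3.1]{galliot}.
\item $\Cl$ contains all posets made of two disjoint chains. Then Theorem~\ref{thm:chains} applies.
\item $\Cl$ contains all towers. The width~2 reduction of~\cite{bagan}, which is the construction from the proof of Theorem~\ref{thm:ph} with an unbounded number of blocks, gives \PSPACE-hardness for winning sets of size at most~3.
\end{itemize}
The first case cannot occur if $\Cl$ has bounded width.
\end{proof}

\begin{remark}
Unless $\mathsf{P}=\mathsf{PSPACE}$, both sizes in Theorem~\ref{thm:dichotomy} are best possible. The problem is polynomial on antichains for size at most 3~\cite{rank3}, and on posets made of at most two disjoint chains for size at most 2~\cite{bagan}.
\end{remark}

\section{Conclusion and future work}

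When the winning sets are unrestricted, the number of quantifier alternations that a poset can carry is governed by its distance to a one-sided poset. For hereditary classes, winning sets of size 4 already separate the easy classes from the hard ones. Three questions remain open.

\begin{itemize}
\item The winning sets in Theorem~\ref{thm:universal} are large. Does Corollary~\ref{cor:sequence} still hold for winning sets of bounded size? The keys would have to be replaced by a local mechanism, like the vertices $t$ of Section~\ref{sec:chains}, that works on an arbitrary poset.
\item For winning sets of size 3, Theorem~\ref{thm:dichotomy} does not classify the hereditary classes of unbounded width. A first case to examine is that of disjoint chains of height~2, which is polynomial for winning sets of size at most 2~\cite{bagan}.
\item The algorithm in Theorem~\ref{thm:dichotomy} explores up to $|X|^{\gamma(P)}$ plays. Is the problem fixed-parameter tractable in $\gamma(P)$ when the winning sets have bounded size?
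\end{itemize}

\end{document}
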